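# The Cost of Not Skolemizing: Core-Stable Sets of Linear and Acyclic Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baget, Garreau, Mugnier and Rocher defined stable sets for existential rules with nonmonotonic negation, with the chase variant as a parameter. They singled out the skolem chase and the core chase, and showed that these yield different results. We ask what the choice of the core chase costs. In the first part of this paper, we exhibit a fixed set of linear rules with stratified negation for which cautious entailment under core-stable sets is $\Pi^1_1$-complete, although it is decidable after skolemization. In the second part, we consider rule sets whose positive part is skolem-finite. Under brave entailment they express exactly the Boolean queries in $\Sigma^p_2$, and nonrecursive rules suffice. Finally, recognizing a core-stable set is $\Sigma^p_2$-complete for a fixed nonrecursive rule set.

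## Introduction

*Existential rules* can assert that an individual exists without naming it. When they are combined with nonmonotonic negation, it matters whether such an individual is kept once it has become redundant. Baget et al. (2014) made this precise by defining *$C$-stable sets* for each chase variant $C$, and retained two candidates. Skolem-stable sets are the usual stable models of the skolemized rules. *Core-stable sets* are obtained by removing all redundancy after each rule application.

Without negation, the two variants entail the same queries, so the choice has no effect on the complexity of entailment. With negation, one might expect the same complexity for both, since taking cores only removes atoms. Do the usual restrictions, linearity and acyclicity, still give their usual guarantees? We show that they do not.

*1. Linear rules.* There is a fixed stratified set of rules, each with a single positive body atom, for which it is $\Pi^1_1$-complete to decide whether an atom belongs to all core-stable sets of a database (Theorem 1). Undecidability persists if only finite stable sets are counted. It also persists, for unstratified linear rules, if the core chase is abandoned and one merely selects the finite skolem-stable sets that are cores (Theorem 2). The reason is that being a core forces distinct branches of a tree-like atomset to have almost equal lengths, which is enough to simulate counters.

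*2. Acyclic rules.* Under brave entailment, every class between nonrecursive rule sets and rule sets with a skolem-finite positive part expresses exactly the $\Sigma^p_2$ Boolean queries (Theorem 3). After skolemization, nonrecursive rules express only first-order queries.

*3. Recognizing stable sets.* Deciding whether a given atomset is core-stable is $\Sigma^p_2$-complete for a fixed nonrecursive rule set (Theorem 4). Baget et al. left open the relation between core-stable sets and existing first-order semantics. Unless the polynomial hierarchy collapses, no semantics with model checking in coNP yields exactly these sets.

## Preliminaries

**Atomsets and rules.** An *atomset* is a set of function-free atoms, whose variables are called *nulls*. A *database* is a finite atomset without nulls. Homomorphisms fix constants. A finite atomset is a *core* if it has no homomorphism to a strict subset of itself. A *retraction* is an endomorphism that is the identity on its image.

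A *nonmonotonic existential rule*, or simply a rule, has the form
$$B^+,\ \mathbf{not}\,B^-_1,\dots,\mathbf{not}\,B^-_k\to\exists\bar z\,H,$$
where the variables of each $B_i^-$ occur in $B^+$. Rules may contain constants. The *frontier* consists of the variables shared by $B^+$ and $H$. We write $pos(\mathcal R)$ for the rule set $\mathcal R$ without its negative bodies.

A rule is *linear* if $B^+$ is a single atom. A rule set is *stratified* if predicates can be given levels so that, in each rule, every head predicate is at least as high as the positive body predicates and strictly higher than the negated ones. It is *nonrecursive* if both inequalities can be made strict. A positive rule set is *skolem-finite* if its skolem chase halts on every input.

A *trigger* on an atomset $G$ is a rule together with a homomorphism $\pi:B^+\to G$. It is *satisfied* if $\pi$ extends to a homomorphism from $B^+\cup H$ to $G$. It is *blocked* in $G$ if some $\pi(B_i^-)$ is included in $G$. We call $G$ a *model* if all its triggers are satisfied or blocked.

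**Core-stable sets.** A *derivation* from a database $F=F_0$ is a finite or infinite sequence $F_0,F_1,\dots$ Step $i$ chooses an unsatisfied trigger $\pi_i$ on $F_{i-1}$ and adds its head, with fresh nulls. It then applies a retraction $\sigma_i$ onto a core $F_i$. The derivation *produces* the set $A$ of atoms that belong to all $F_j$ from some point on.

**Definition 1 (Core-stable set, Baget et al. 2014).** A derivation is *sound* if $\sigma_j\cdots\sigma_i\,\pi_i(B^-)\not\subseteq F_j$ for all $i\le j$ and every negative body $B^-$ of the rule applied at step $i$. It is *complete* if the set it produces is a model. A *core-stable set* of $(F,\mathcal R)$ is the set produced by a sound and complete derivation.

We have fixed three conventions. Simplifications are retractions. Satisfied triggers, which leave the core unchanged, are skipped. Completeness means that every trigger that is not blocked is satisfied, which is the reading that gives the usual stable models on ground programs.

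A ground atom is *cautiously* entailed if it belongs to all core-stable sets, and *bravely* entailed if it belongs to at least one.

A derivation is *breadth-first* if it splits into rounds as follows. A round applies only triggers on the atomset with which it starts. At its end, each of these triggers whose terms remain is satisfied, or is blocked in $A$. All derivations that we construct are breadth-first, and our converse arguments cover arbitrary derivations. Our theorems therefore hold whether or not this strategy is imposed.

**Lemma 1.** *In any derivation:*

*(a) an atom, once created, remains until one of its terms is deleted;*

*(b) a rule is applied at most once with a given image of its frontier.*

*Proof.* A retraction fixes every term that it does not delete, which gives (a). As long as the frontier image of an application is present, the subsequent retractions fix it and map the added head into the current atomset. Any trigger of that rule with the same frontier image is then satisfied. ∎

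**Example 1 (Optional nulls).** Let $F=\{i(a),nil(0)\}$, with the rules
$$i(x)\to\exists y\,o(x,y),\qquad o(x,y)\to o(x,0),\qquad o(x,y),\mathbf{not}\,nil(y)\to p(y).$$
The first rule creates a null $y$. If the second rule comes next, $y$ is mapped to $0$ and disappears. If the third comes next, $p(y)$ protects it. There are thus two core-stable sets, although the rules are stratified.

## Known Results

**Skolem semantics.** Query answering under skolem-stable sets is decidable for guarded rules, hence for linear ones (Gottlob et al. 2021). Linear rules with stratified negation, evaluated by an iterated chase, are first-order rewritable (Calì, Gottlob, and Lukasiewicz 2012). The level $\Pi^1_1$ is that of *unrestricted* normal programs with function symbols (Marek, Nerode, and Remmel 1994). A nonrecursive rule set has a unique skolem-stable set, and unfolding its rules gives a first-order definition of each ground atom.

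**Cores and negation.** For fixed weakly acyclic positive rules, the core of the chase is computable in polynomial time (Gottlob and Nash 2008). The dependence on rule order seen in Example 1 is known. Krötzsch (2020) and Küchenmeister et al. (2026) give conditions that avoid it and select a unique core model. Krötzsch also shows, for unrestricted rules, that the existence of a chase without "alternative matches" is undecidable. Ellmauthaler, Krötzsch, and Mennicke (2022) study queries with negation over core models. To our knowledge, the complexity of core-stable sets themselves has not been determined.

**Closest results.** Alviano, Morak, and Pieris (2017) study a different semantics, based on the second-order definition of Ferraris, Lee, and Lifschitz (2011). For it, they prove that guarded rules are undecidable and that weakly acyclic rules capture the second level of the polynomial hierarchy. We obtain analogous phenomena for core-stable sets, already with linear stratified rules and with nonrecursive rules. Homomorphisms between tree-like models are also the source of undecidability for query inseparability (Botoeva et al. 2019) and for conservative extensions of linear rules (Jung, Lutz, and Marcinkowski 2022). Those problems compare two theories, whereas ours concerns the endomorphisms of one model.

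## Simulating Counters with Linear Rules

**Counter machines.** A *machine* has counters $1,\dots,k$ and finitely many states. Each state $q$ carries a vector $\rho_q\in(\mathbb Z/3)^k$ and a set $Z_q$ of counters on which $\rho_q$ vanishes. A *configuration* is a pair $(q,n)$, with $n\in\mathbb N^k$, such that $n\equiv\rho_q \pmod 3$ and $n(c)=0$ for $c\in Z_q$.

A *transition* is a triple $\tau=(q,\delta,q')$ with $\delta\in\{-1,0,1,*\}^k$, where $\rho_{q'}(c)\equiv\rho_q(c)+\delta(c)$ whenever $\delta(c)\ne *$. It leads from a configuration $(q,n)$ to any configuration $(q',n')$ such that $n'(c)=n(c)+\delta(c)$ whenever $\delta(c)\neq *$. Thus $*$ guesses a new value. A state is *halting* if no transition leaves it. A run is *full* if it is infinite or ends in a halting state. A *control path* is a sequence $q_0\tau_1q_1\tau_2\cdots$ of consecutive transitions.

Any Minsky machine with guessing instructions takes this form once the residues of its counters are stored in its state. A conditional becomes two transitions: a decrement of $c$, and a move to a state $q'$ with $c\in Z_{q'}$.

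**Combs.** For each counter $c$ we use unary *labels* $g^c_i$, binary *edges* $e^c_i$, and a binary predicate $top^c$. Subscripts of labels and edges are read modulo 3. A configuration is represented by a term $s$, called a *station*, with the atoms
$$N(s)=\{st(s),go(s)\}\cup\{g_i^c(s),\,e_i^c(s,s),\,e_i^c(s,0)\mid \text{all } c,i\},$$
where $0$ is a constant. A *$c$-link* between two stations is
$$L^c(s,s')=\{e_i^c(s,s'),\,e_i^c(s',s)\mid\text{all } i\}.$$
A *$c$-tail of length $n$ at $s$* consists of distinct nulls $x_n,\dots,x_0$ and the atoms

- $top^c(s,x_n)$, $e^c_{n+1}(s,x_n)$ and $end(x_0)$;
- $g^c_l(x_l)$ and $e^c_l(x_l,0)$, for $0\le l\le n$;
- $e^c_l(x_l,x_{l-1})$ and $go(x_l)$, for $1\le l\le n$.

Its *first* null is $x_n$ and its *last* null is $x_0$. A tail is *clean* in an atomset if no other atom mentions its nulls.

**Lemma 2 (Folding).** *Let a finite atomset $G$ contain $N(s)$, $N(s')$, $L^c(s,s')$ and $top^c(s,s)$. Suppose it contains disjoint clean $c$-tails of length $n$ at $s$ and of length $n'$ at $s'$. If $n\ge n'+2$, then $G$ is not a core.*

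*Proof.* Let $x_l$ and $x'_l$ be the nulls of the two tails. Map $x_l$ to $x'_l$ for $l\le n'$, map $x_{n'+1}$ to $s'$, and map $x_l$ to $s$ for $l\ge n'+2$. Fix all other terms.

Since $x_n$ goes to $s$, the atom $top^c(s,x_n)$ goes to $top^c(s,s)$. The edge from $x_{n'+1}$ to $x_{n'}$ and all atoms below it go into the second tail. The remaining atoms of the first tail go into $N(s)\cup N(s')\cup L^c(s,s')$. This endomorphism omits $x_n$. ∎

**Definition 2 (Comb).** Consider a control path with transitions $\tau_j=(q_{j-1},\delta_j,q_j)$, and configurations $(q_j,n_j)$. Their *comb* has distinct stations $s_j$. It consists of the sets $N(s_j)$, the links $L^c(s_{j-1},s_j)$ for $\delta_j(c)\ne *$, and a $c$-tail of length $n_j(c)$ at each $s_j$, on fresh nulls, for each $c$. It is *tight* if $|n_j(c)-n_{j-1}(c)|\le1$ whenever $\delta_j(c)\neq *$.

When $\delta_j(c)\ne *$, we have $n_j(c)-n_{j-1}(c)\equiv\delta_j(c)\pmod 3$. Hence **a comb is tight exactly when its configurations form a run along its control path.**

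An endomorphism that sends the first null of a $c$-tail of length $n$ to its station yields a directed walk of $n$ $e^c$-edges from that station to a term carrying $end$. The next lemma excludes such walks.

**Lemma 3 (Distance).** *In a tight comb, every directed $e^c$-walk from $s_j$ to a term carrying $end$ has more than $n_j(c)$ edges.*

*Proof.* The walk follows loops and $c$-links up to some station $s_l$, and then the whole $c$-tail at $s_l$. It has at least $|j-l|+1+n_l(c)$ edges. Consecutive stations between $s_j$ and $s_l$ are $c$-linked, so tightness gives $n_j(c)\le n_l(c)+|j-l|$. ∎

**The rules.** We turn Example 1 into an abbreviation. For an atom $B$ with variables $\bar x$, the *optional rule* $B\leadsto_o\exists y\,H$ stands for three linear rules:

- (O1) $B\to\exists y\,o(\bar x,y)$
- (O2) $o(\bar x,y)\to o(\bar x,0)$
- (O3) $o(\bar x,y),\mathbf{not}\,nil(y)\to H$

For a state $q$ and a transition $\tau=(q,\delta,q')$, let
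$$N_q(s)=N(s)\cup\{q(s),t(s,s)\},$$
$$H_\tau(s,s')=N_{q'}(s')\cup\{moved(s)\}\cup\bigcup_{\delta(c)\ne *}L^c(s,s').$$
The rule set $\mathcal R_M$ of a machine $M$ contains the following rules, for all $q$, $c$, $i$ and all $\tau$ leaving $q$.

- (L1) $q(s)\leadsto_{o_\tau}\exists s'\,H_\tau(s,s')$
- (L2) $q(s)\to\exists y\ top^c(s,y),\,e^c_{r+1}(s,y),\,g^c_r(y)$, where $r=\rho_q(c)$. If $c\in Z_q$, the head also contains $e^c_0(y,0)$.
- (L3) $g^c_i(x)\leadsto_{e^c_i}\exists y\ g^c_{i-1}(y),\,go(x)$
- (L4) $g^c_0(x),\mathbf{not}\,go(x)\to end(x)$
- (L5) $t(s,x)\leadsto_{tick}\exists y\ t(s,y),\,wait(x)$
- (L6) $t(s,x),\mathbf{not}\,wait(x)\to top^1(s,s),\dots,top^k(s,s)$
- (L7) $top^c(s,y),\mathbf{not}\,st(y)\to ok^c(s)$
- (L8) $st(s),\mathbf{not}\,ok^c(s)\to bad$, and $st(s),\mathbf{not}\,top^c(s,s)\to bad$
- (L9) $q(s),\mathbf{not}\,moved(s)\to bad$, if $q$ is not halting

Rules (L1)–(L4) grow a comb. The atom $top^c(s,s)$ exposes the tail at $s$ to folding, and (L7)–(L8) require the tail to survive this. An unfinished tail would always fold, so (L5)–(L6) provide a timer that delays $top^c(s,s)$, even in a breadth-first derivation.

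All these rules are linear. They are stratified by putting $nil$ at level 0, the predicates $end$, $top^c$ and $ok^c$ at level 2, $bad$ at level 3, and the others at level 1.

A finite control path $w=q_0\tau_1\cdots\tau_mq_m$ is encoded, with constants $a_0,\dots,a_m$, by the database
$$F_w=\{nil(0)\}\cup N_{q_0}(a_0)\cup\bigcup_{j=1}^m\big(\{o_{\tau_j}(a_{j-1},a_j)\}\cup H_{\tau_j}(a_{j-1},a_j)\big).$$

**Proposition 1.** *If $(F_w,\mathcal R_M)$ has a core-stable set $A$ without $bad$, then $M$ has a full run whose control path extends $w$. If $A$ is finite, so is this run.*

*Proof.* Fix a sound derivation producing $A$. Call a term *permanent* if it is never deleted. By soundness, (O3) is never applied with $y=0$, so $0$ never gets a label or the predicate $st$. Each station $s$ receives all of $N_q(s)$ at once, for a single state $q$.

*Claim.* Let $s$ be a permanent station with state $q$, and let $c$ be a counter. Then $A$ contains a $c$-tail at $s$ that is clean in all sufficiently late $F_j$. Its length is congruent to $r=\rho_q(c)$, and is $0$ if $c\in Z_q$.

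Let $y_0$ be the null created by (L2) for $s$ and $c$. Let $y_{l+1}$ be the null created by (L3) at $y_l$, as long as there is one. By induction, $y_l$ has a single incoming edge and can only receive the label $g^c_{r-l}$. These nulls are therefore unique, by Lemma 1(b). The only atoms that can ever mention them are
$$top^c(s,y_0),\quad e^c_{r+1}(s,y_0),\quad g^c_{r-l}(y_l),\quad e^c_{r-l}(y_l,y_{l+1}),\quad e^c_{r-l}(y_l,0),\quad go(y_l),\quad end(y_l).$$

Since $A$ is a model without $bad$, it contains $ok^c(s)$ and $top^c(s,s)$. The only possible $top^c$-successors of $s$ are $y_0$ and $s$. Hence $y_0$ exists and (L7) was applied to it. Deleting $y_0$ would map it to $s$ and make that application unsound, so $y_0$ is permanent.

If $y_l$ is permanent and $y_{l+1}$ gets its label, then $y_{l+1}$ is permanent too. Indeed, the only other possible successor of $y_l$ is $0$, which has no label. Thus every labelled $y_l$ is permanent.

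Take $F_j$ containing $y_0$, $N(s)$ and $top^c(s,s)$. If no $y_l$ carried $end$ in $F_j$, mapping all of them to $s$ would contradict that $F_j$ is a core. So (L4) was applied to some $y_n$, and $n\equiv r$. By soundness, $go(y_n)$ is never created, so $y_{n+1}$ is never labelled. For $l<n$, the atom $go(y_l)$ was created together with the label of $y_{l+1}$, so $end(y_l)$ is never created.

Since $A$ satisfies (O1) and (O2), it contains $e^c_{r-l}(y_l,0)$ for all $l\le n$. Once these atoms are present, a core cannot contain the unlabelled null $y_{n+1}$. Hence $y_0,\dots,y_n$ form the required tail. If $c\in Z_q$, then (O1) is satisfied at $y_0$ from the start, and $n=0$. This proves the claim.

We now select permanent stations $s_0,s_1,\dots$, starting with $s_j=a_j$ for $j\le m$. Suppose that $j\ge m$ and the state of $s_j$ is not halting. By (L9), $moved(s_j)\in A$, so (O3) was applied to some atom $o_\tau(s_j,s')$. By Lemma 1(b), the only other possible $o_\tau$-successor of $s_j$ is $0$. Soundness thus makes $s'$ permanent, and $H_\tau(s_j,s')\subseteq A$. We put $s_{j+1}=s'$.

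These stations are distinct. With the tails given by the claim, they form a comb in $A$ whose control path extends $w$ and is infinite or ends in a halting state. Every finite subset of $A$ lies in all sufficiently late $F_j$, and these are cores. Lemma 2, applied in both directions to consecutive stations, shows that the comb is tight. It therefore describes a full run, which is finite if $A$ is. ∎

**Proposition 2.** *If $M$ has a full run whose control path extends $w$, then some sound and complete breadth-first derivation from $F_w$ with $\mathcal R_M$ does not produce $bad$. If the run is finite, so is this derivation.*

*Proof.* Let $K$ be the tight comb of the run $(q_j,n_j)_j$, with $s_j=a_j$ for $j\le m$. Let $\ell_j=2+\max_c n_j(c)$. We call the following nulls *kept*:

- the station $s_j$, for $j>m$, created by (L1) for $\tau_j$ at $s_{j-1}$;
- the nulls of the tails of $K$, created successively by (L2) and (L3);
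- the first $\ell_j$ nulls created successively by (L5) from $t(s_j,s_j)$.

All other nulls created by (O1) are *dropped*.

In each round, we go through the triggers available at its start and apply those that are still unsatisfied, with the following restrictions. Rule (O3) is applied only to kept nulls, and before (O2) on the same atom. Rule (L4) is applied only to last nulls of tails, (L6) only to last kept nulls of timers, and (L7) only to first nulls of tails. Rules (L8) and (L9) are never applied.

We show by induction on the steps that the only simplification is the deletion of a dropped null when (O2) is applied to it. Let $h$ be an endomorphism of the atomset obtained just after an application. We consider the nulls in order of creation.

Suppose that $y$ was created by (O1) in $o(\bar x,y)$. The terms $\bar x$ are constants or older kept nulls, so $h$ fixes them. Thus $h(y)=y$, unless (O2) has added $o(\bar x,0)$ and $h(y)=0$. If $y$ is kept, it then already occurs in an atom $st(y)$, $g^c_i(y)$ or $t(s_j,y)$ that has no counterpart on $0$, so $h(y)=y$. If $y$ is dropped, it occurs in one atom only, and is deleted at the step that adds $o(\bar x,0)$.

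Suppose that $y$ was created by (L2) for $s_j$ and $c$. Then $h(y)=y$, unless $top^c(s_j,s_j)$ is present and $h(y)=s_j$. Let $N_{q_j}(s_j)$ appear in round $p$, with $p=0$ for database stations. Each optional rule takes two rounds. So the tail is complete after round $p+2n_j(c)+3$, whereas $top^c(s_j,s_j)$ appears in the later round $p+2\ell_j+1$. Hence $h(y)=s_j$ would give a walk of $n_j(c)$ edges from $s_j$ to a term carrying $end$. Dropped nulls have neither outgoing edges nor $end$, so this walk lies in $K$. This contradicts Lemma 3.

The produced set $A$ therefore contains $K$, the timers, all atoms $top^c(s_j,s_j)$ and $ok^c(s_j)$, and $moved(s_j)$ whenever $q_j$ is not halting.

The derivation is sound, because kept nulls are never moved and never carry $nil$, last nulls never get $go$ or $wait$, and tail nulls never get $st$. It is complete, because every unsatisfied trigger on $A$ that we excluded is blocked. It is blocked by $nil(0)$ for (O3), by $go$ for (L4), by $wait$ for (L6), by $st$ for (L7), and by the atoms just listed for (L8) and (L9). Finally, a finite run gives finitely many kept nulls, hence finitely many steps. ∎

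**Theorem 1.** *There is a fixed stratified set of linear rules, with predicates of arity at most 3, for which cautious entailment of a nullary atom from a database is $\Pi^1_1$-complete. There is also such a set for which the problem is undecidable when only finite core-stable sets, or only finite derivations, are counted.*

*Proof.* A derivation is a sequence of finite objects, and soundness, completeness and membership in the produced set are arithmetical conditions on it. So the problem is in $\Pi^1_1$.

By Kleene's normal form (Rogers 1967, Chapter 16), there is a decidable predicate $T(n,u)$ such that the following set is $\Sigma^1_1$-complete:
$$E=\{n\mid\text{some sequence in }\mathbb N^{\mathbb N}\text{ satisfies }T(n,u)\text{ for all its finite prefixes }u\}.$$
Let $M$ start with all counters zero, in a loop that increments the first counter. After leaving this loop with value $n$, it maintains the code of a sequence $u$, initially empty, and repeatedly tests $T(n,u)$. If the test succeeds, it guesses a number and appends it to $u$. Otherwise it decrements a counter until it is stuck. It has no halting state.

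Let $w_n$ be the control path that performs $n$ increments and leaves the initial loop. It extends to a full run iff $n\in E$. By Propositions 1 and 2, $(F_{w_n},\mathcal R_M)$ cautiously entails $bad$ iff $n\notin E$.

For the second statement, let the initial loop be followed by a deterministic Minsky machine with an undecidable halting set (Minsky 1967), and use the finite cases of the two propositions. ∎

The constant $0$ in the rules is inessential. It can be passed along in one extra argument of every predicate.

**On the role of the order of applications.** The stratified rules above make their choices through the order of applications. One might hope to recover decidability by computing skolem-stable sets, which do not depend on that order, and keeping those that are cores. The next result rules this out.

**Theorem 2.** *There is a fixed (unstratified) set of linear rules for which it is undecidable whether a database has a finite skolem-stable set that is a core, skolem terms being read as nulls.*

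*Proof.* Take the second machine from the previous proof, and add the facts $given(a_j)$, for $j<m$, to $F_w$. Use (L4) and the following rules:

- $q(s),\mathbf{not}\,given(s),\mathbf{not}\,\tau'_1(s),\dots,\mathbf{not}\,\tau'_d(s)\to\tau(s)$, for each $\tau$ leaving $q$, where the $\tau'_i$ are the other transitions leaving $q$;
- $\tau(s)\to\exists s'\ o_\tau(s,s'),\,H_\tau(s,s')$;
- rule (L2), with $top^c(s,s)$ added to its head, as well as $end(y)$ if $c\in Z_q$;
- $g^c_i(x),\mathbf{not}\,st(x),\mathbf{not}\,end(x)\to\exists y\ e^c_i(x,y),\,g^c_{i-1}(y),\,go(x)$;
- $g^c_i(x)\to e^c_i(x,0)$.

From $a_m$ onwards, a stable model chooses exactly one transition at each non-halting station. At each tail null labelled $g^c_0$ it chooses between $end$ and a successor, except that $end$ is forced when $c\in Z_q$. The other tail nulls always get a successor.

The finite stable models thus correspond to all combs over finite control paths that extend $w$ and end in a halting state. Besides the comb, they contain only atoms on stations and constants, including all $top^c(s,s)$.

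If the comb is not tight, the model is not a core, by Lemma 2. If it is tight, every endomorphism fixes the stations, because of the $o_\tau$-atoms. It then fixes the first null of each tail, by Lemma 3, and the other nulls, since $0$ has no label. So a finite stable model that is a core exists iff $w$ extends to a halting run. ∎

## Handling Acyclic Rules

When $pos(\mathcal R)$ is skolem-finite, Baget et al. (2014) showed that the computation of core-stable sets halts. We first make this quantitative.

**Proposition 3.** *Let $\mathcal R$ be fixed, with $pos(\mathcal R)$ skolem-finite. Derivations from a database $F$ have length polynomial in $|F|$. Brave entailment is in $\Sigma^p_2$, and so is deciding whether a given finite atomset is isomorphic to a core-stable set of $(F,\mathcal R)$.*

*Proof.* Name each null by the skolem term built from its rule, its existential variable and the names of the frontier image. By induction, this maps every created atom into the skolem chase of $(F,pos(\mathcal R))$. By Lemma 1(b), distinct nulls get distinct names. That chase has polynomial size (Marnette 2009), so there are polynomially many frontier images, and Lemma 1(b) bounds the length.

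For both problems, guess a derivation with its retractions, and an isomorphism if needed. An NP oracle checks that each $F_i$ is a core. All other conditions can be checked in polynomial time, since $\mathcal R$ is fixed. ∎

We reserve two constants $0$ and $1$. A *Boolean query* is a class of databases over a fixed schema and the remaining constants, closed under renaming of constants. A rule set *expresses* the query if it bravely entails the nullary atom $goal$ exactly on the databases in the class.

**Theorem 3.** *For a Boolean query $\mathcal Q$, the following are equivalent under core-stable sets:*

1. *$\mathcal Q$ is in $\Sigma^p_2$;*
2. *$\mathcal Q$ is expressed by a nonrecursive rule set;*
3. *$\mathcal Q$ is expressed by a rule set with a skolem-finite positive part.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Proposition 3. Assume (1).

View a database $F$ as a structure whose domain $D$ consists of its constants together with $0$ and $1$. On finite structures, $\Sigma^p_2$ coincides with $\exists\forall$ second-order logic (Fagin 1974; Stockmeyer 1976). So $\mathcal Q$ is defined by a sentence $\exists\bar S\,\neg\Theta$, where $\bar S$ are relation variables and $\Theta$ is existential second-order.

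In $\Theta$, replace quantified relations by characteristic functions, skolemize, and remove nested terms by means of additional universal variables. This gives
$$\Theta\equiv\exists\bar f\ \forall\bar x\ \psi\big(\bar x,f_1(\bar x_1),\dots,f_m(\bar x_m)\big).$$
Here $f_1,\dots,f_m$ list the symbols of $\bar f$, possibly with repetitions, and each $\bar x_i$ is a tuple of distinct variables from $\bar x$. The formula $\psi(\bar x,\bar y)$ is quantifier-free, function-free and in disjunctive normal form.

Write $dom(\bar u)$ for the conjunction of the atoms $dom(u_i)$. We use the following rules, for all input predicates $P$, all $S\in\bar S$ and all $f\in\bar f$.

- (A1) $P(\bar u)\to dom(\bar u)$; $\ \emptyset\to dom(0),dom(1),d_1$; $\ dom(u)\to eq(u,u)$; $\ d_1\to d_2$; $\ d_2\to d_3$
- (A2) $dom(\bar u)\to\exists z\ o_S(\bar u,z),p_S(\bar u)$; $\ p_S(\bar u)\to o_S(\bar u,0)$; $\ o_S(\bar u,z),\mathbf{not}\,dom(z)\to keep(z),S(\bar u)$
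- (A3) $\emptyset\to\exists r\ root(r)$; $\ dom(\bar u)\to\exists z\ val_f(\bar u,z)$
- (A4) $root(r),\mathbf{not}\,dom(r),\ dom(\bar x),\ \big(val_{f_i}(\bar x_i,z_i),\mathbf{not}\,dom(z_i)\big)_{i\le m}\to con(r,\bar x,\bar z),goal$
- (A5) $d_3\to root(0)$; $\ d_3,dom(\bar u),dom(v)\to val_f(\bar u,v)$
- (A6) $dom(\bar x),dom(\bar y),\gamma\to con(0,\bar x,\bar y)$, for each disjunct $\gamma$ of $\psi$, written with $eq$ and $\mathbf{not}$

This set is nonrecursive. By Lemma 1(b), (A3) creates at most one null $r$, and at most one null $z_{f,\bar u}$ for each $f$ and each tuple $\bar u$ over $D$.

Suppose that $F\in\mathcal Q$, and choose relations $\bar S$ that falsify $\Theta$. We apply the rules in rounds. Rule (A6) is used exactly on the instances where $\gamma$ is true in $(F,\bar S)$. The first two rounds create all nulls.

In round 3, for each $S$ and $\bar u$, we apply the third rule of (A2) if $\bar u\in S$, and then in any case the second. This keeps the corresponding null if $\bar u\in S$ and deletes it otherwise. Round 3 also applies (A4) to all tuples $\bar x$. Round 4 applies (A5).

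We check that every endomorphism $h$ at every step fixes $r$ and all $z_{f,\bar u}$. Before round 4, their $root$ and $val$ atoms leave no choice. Afterwards, $h(r)\in\{r,0\}$, and each $z_{f,\bar u}$ occurs in an atom $con(r,\bar a,\bar z)$.

If $h(r)=r$, then $h$ fixes all these nulls, because there is only one such atom for each $\bar a$. If $h(r)=0$, all these atoms go to atoms created by (A6). The functions $f(\bar u)=h(z_{f,\bar u})$ then witness $\Theta$, a contradiction.

The derivation is therefore sound. The remaining triggers of (A2) and (A4) are blocked by $dom$, and those of (A6) by a false negative literal. We have obtained a core-stable set containing $goal$.

Conversely, let $A$ be core-stable with $goal\in A$. By Proposition 3, $A$ is a finite core. By soundness, (A4) was applied only to $r$ and to nulls $z_{f,\bar u}$. It was applied at least once, so $r$ was never mapped to $0$ and occurs in $A$.

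Let $\bar S$ be the relations that $A$ defines on $D$. Suppose that some functions $\bar f$ witness $\Theta$ in $(F,\bar S)$. Map $r$ to $0$, map each $z_{f,\bar u}$ present in $A$ to $f(\bar u)$, and fix all other terms. Since $A$ is a model of (A5) and (A6), this is an endomorphism of $A$. It omits $r$, a contradiction. Hence $F\in\mathcal Q$. ∎

In particular, weak acyclicity, joint acyclicity, super-weak acyclicity and model-faithful acyclicity of $pos(\mathcal R)$ all yield the same Boolean queries as the absence of recursion.

## Recognizing Core-Stable Sets

In the previous proof, the guessed relations can be read off the stable set. We now hide the guess in the order of applications, so that the stable set retains no trace of it. The construction resembles the saturation technique of Eiter and Gottlob (1995), with the difference that it is the existential choice that gets saturated.

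**Theorem 4.** *There is a fixed nonrecursive rule set $\mathcal R_0$, which negates only one predicate and never derives it, for which the following problem is $\Sigma^p_2$-complete: given a database $F$ and a finite atomset $A$, is $A$ isomorphic to a core-stable set of $(F,\mathcal R_0)$?*

*Proof.* Membership follows from Proposition 3. We reduce from the truth of $\exists X\,\forall Y\,\neg\varphi$, where $\varphi$ is a 3-CNF formula in which every variable occurs. This problem is $\Sigma^p_2$-complete (Stockmeyer 1976). The database $F_\varphi$ contains:

- $bit(0)$, $bit(1)$, $root(0)$, and $var(v)$ for $v\in X\cup Y$;
- $ex(x)$ and $tok(x,0)$ for $x\in X$;
- $val(y,0)$ and $val(y,1)$ for $y\in Y$;
- $cl(c,v_1,v_2,v_3)$ for each clause $c$ on variables $v_1,v_2,v_3$, and $con(0,c,b_1,b_2,b_3)$ for each triple of bits satisfying $c$.

The rules are:

- (B1) $\emptyset\to\exists r\ root(r),p(r),d_1$; $\ var(v)\to\exists z\ val(v,z),p(z)$; $\ ex(x)\to\exists t\ tok(x,t),u(t)$
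- (B2) $root(r),\mathbf{not}\,bit(r),\ cl(c,v_1,v_2,v_3),\ \big(val(v_i,z_i),\mathbf{not}\,bit(z_i)\big)_{i\le3}\to con(r,c,z_1,z_2,z_3)$
- (B3) $d_1\to p(0),p(1),d_2$
- (B4) $d_2,tok(x,t),bit(b),\mathbf{not}\,bit(t)\to keep(t),val(x,b)$
- (B5) $d_2,root(r),\mathbf{not}\,bit(r)\to keep(r),u(0)$

Let $A_\varphi$ consist of $F_\varphi$, the heads of (B1) with nulls $r$, $z_v$ and $t_x$, and the heads of all applications of (B2)–(B5) whose negated atoms concern these nulls. It is a model, and is computable in polynomial time.

Suppose that an assignment $\alpha$ of $X$ has no extension satisfying $\varphi$. Round 1 applies (B1). Round 2 applies (B2) and then (B3). Round 3 applies (B4) with $b=\alpha(x)$ for every $x$, then (B5), and then (B4) with the opposite bits.

We check that every endomorphism $h$ at every step is the identity. A null $t_x$ can move only to $0$. This requires $u(0)$, which appears after $keep(t_x)$. The nulls $r$ and $z_v$ cannot move before (B3), since $p(0)$ and $p(1)$ are absent.

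After (B3), all atoms $con(r,c,\bar z)$ are present, so $h(r)=r$ forces $h$ to fix every $z_v$. The remaining case is $h(r)=0$. Before (B5), it would make $v\mapsto h(z_v)$ a satisfying extension of $\alpha$. From (B5) on, it is excluded by $keep(r)$. Thus the derivation is sound and produces $A_\varphi$.

Conversely, suppose that a sound derivation produces a copy of $A_\varphi$. By Lemma 1(b), it creates at most as many nulls as $A_\varphi$ contains. So it creates all of $r$, $z_v$, $t_x$ and deletes none. Since $u(0)$ is produced, (B5) is applied, exactly once. Let $G$ be the core just before that step.

After that step, the third rule of (B1) is satisfied by $0$, and any $t_x$ without $keep(t_x)$ is deleted. Hence $G$ already contains $keep(t_x)$ for every $x\in X$. By (B4), we can choose a bit $\alpha(x)$ with $val(x,\alpha(x))\in G$. Moreover, $G$ contains $d_2$, hence $p(0)$ and $p(1)$, and it does not contain $keep(r)$.

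If an extension $\beta$ of $\alpha$ satisfied $\varphi$, then $r\mapsto0$ and $z_v\mapsto\beta(v)$ would define an endomorphism of $G$ omitting $r$. So no such extension exists. ∎

**Corollary 1.** *Unless $\Sigma^p_2=\Pi^p_2$, no semantics whose finite model checking is in $\Pi^p_2$ for fixed rules yields, up to isomorphism, exactly the core-stable sets of $(F,\mathcal R_0)$ for all databases $F$.*

*Proof.* Such a semantics would place the problem of Theorem 4 in $\Pi^p_2$. ∎

For fixed rules, finite model checking is in coNP for circumscription, for the stable models of Ferraris, Lee, and Lifschitz (2011), and for those of Alviano, Morak, and Pieris (2017). It remains in coNP if models are also required to be cores. The corollary thus applies to all of them. It does not exclude translations whose auxiliary predicates are projected away.

## Conclusion

We have shown that replacing the skolem chase by the core chase has a high computational cost in the presence of negation. Cautious entailment for linear stratified rules becomes $\Pi^1_1$-complete, and nonrecursive rules bravely express all Boolean queries in $\Sigma^p_2$. Two causes are at work. Being a core is a global condition, strong enough to compare unbounded counters (Theorem 2). In addition, a core-stable set depends on the intermediate cores of its derivation, which makes it hard even to recognize (Theorem 4).

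Two questions remain: the combined complexity of the acyclic classes, and the decidability of cautious entailment for linear rules that negate only database predicates.
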